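# Every Continuous Density on the Line or in the Plane Is a Hard Instance for k-means‖

Claude

*Autonomous unpublished manuscript*

## Abstract

Bachem, Lucic and Krause (2017) showed that k-means‖ with few rounds incurs an additive error that cannot be removed for general data sets. Their hard instance has exponentially spread points and an optimal cost of zero. We show that in low dimension, a constant number of rounds also fails on ordinary data. Consider a sufficiently large sample from a fixed distribution on $\mathbb R^d$ with an almost everywhere continuous density and a finite moment of order greater than two. Let $k\to\infty$, with oversampling factor $k\le\ell=O(k)$. After any fixed number $t$ of rounds, the ratio of the expected seeding cost to the expected optimal cost is $k^{2^{1-t}+o(1)}$ for $d=1$, of the order of the $t$-fold iterated logarithm of $k$ for $d=2$, and bounded for $d\ge3$. A constant ratio takes $(1+o(1))\log_2\ln k$ rounds, $(1+o(1))\ln^*k$ rounds and one round, respectively. The lower bounds hold for every adaptive schedule of oversampling factors of size $O(k)$. A different sampling rule reaches a constant ratio in two rounds on the line and in one round otherwise.

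## 1. Introduction

Distributed implementations of k-Means commonly choose their initial centers with k-means‖ (Bahmani et al., 2012). In each of $t$ rounds, this algorithm draws about $\ell$ data points with probability proportional to their squared distance from the current centers. It then reduces the sample to $k$ centers. Every round synchronizes all machines, so $t$ is usually a small constant.

Bachem et al. (2017) justified this choice. They bounded the expected cost by $O(\ln k)$ times the optimum, plus a multiple of the variance that decays like $(k/e\ell)^t$. They also proved that an additive term is necessary if $t<k-1$. Their hard instance, like the later one of Rozhoň (2020), is tailored to the parameters of the algorithm. Its points lie at geometrically decreasing distances from the origin, and each round uncovers one scale. One might therefore hope that the guarantee becomes purely multiplicative once the data is reasonable, for example uniform or Gaussian.

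**Our contributions.** We determine when this hope is justified for samples from an almost everywhere continuous density with more than two moments. The answer depends only on the dimension. In dimensions one and two, *every* such density is a hard instance. On a one-dimensional Gaussian, for instance, two rounds with $\ell=2k$ lose a factor $\Omega(\sqrt k)$, while k-means++ loses a constant.

The lower bound needs only one cube on which the data is spread evenly and which contains an initial center. It permits warm starts, adaptively chosen oversampling factors and constant-factor changes to each sampling probability.

We complement it with an upper bound for all finite data sets in terms of a moment of order $p>2$. For fixed $t$ and samples as above, the two bounds agree up to a constant in the plane and up to a factor $O(\ln^2\ell)$ on the line. From dimension three on, a single round suffices. Finally, we show that the obstruction lies in the $D^2$ rule, because other sampling weights need at most two rounds in any dimension.

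## 2. Background & related work

**k-Means clustering.** Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$ with mean $\mu(\mathcal X)$. The cost of a set of centers $C$ is $\phi_{\mathcal X}(C)=\sum_{x\in\mathcal X}\mathrm d(x,C)^2$, and $\mathrm{OPT}_k(\mathcal X)$ is the least cost of $k$ centers. We write $\operatorname{Var}(\mathcal X)=\mathrm{OPT}_1(\mathcal X)$ and

$$\sigma_p(\mathcal X)=\Big(\frac1n\sum_{x\in\mathcal X}\|x-\mu(\mathcal X)\|^p\Big)^{1/p}.$$

**k-means‖ seeding.** The first phase is Algorithm 1. If the cost reaches zero, nothing more is sampled.

> **Algorithm 1: k-means‖ overseeding**
> 1. Let $C_0$ consist of a uniformly random point of $\mathcal X$.
> 2. For $i=1,\dots,t$, obtain $C_i$ from $C_{i-1}$ by adding each $x\in\mathcal X$ independently with probability $\min\big(1,\ \ell\,\mathrm d(x,C_{i-1})^2/\phi_{\mathcal X}(C_{i-1})\big)$.
> 3. Return $C_t$.

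The second phase, *reclustering*, moves every data point to its nearest point of $C_t$. It then runs k-means++ seeding (Arthur & Vassilvitskii, 2007) on the resulting multiset. The output is a subset of $C_t$ of size at most $k$.

**Known guarantees.** For $\ell\ge k$, Bachem et al. (2017) prove

$$\mathbb E\,\phi_{\mathcal X}(C_t)\le2\Big(\frac{k}{e\ell}\Big)^t\operatorname{Var}(\mathcal X)+26\,\mathrm{OPT}_k(\mathcal X).\tag{1}$$

Makarychev et al. (2020) reduce the constant 26 to 8. Rozhoň (2020) shows that, with $\ell=k$ and $\gamma=\operatorname{Var}(\mathcal X)/\mathrm{OPT}_k(\mathcal X)$, overseeding reaches a constant ratio in $O(\ln\gamma/\ln\ln\gamma)$ rounds, and that this is tight in the worst case. For samples from a density, this gives $O(\ln k/\ln\ln k)$ rounds.

Rozhoň also asks whether reasonable assumptions on the data lead to $\log^*$ behavior, and points to equal clusters at the vertices of a simplex. Our results show that planar densities have exactly this behavior. Hess et al. (2023) use a replicated form of the instance of Bachem et al. to separate k-means‖ from their own algorithm. The hard instances of Bachem et al., Rozhoň and Hess et al. all have optimal cost zero.

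We use one result from this literature. It sharpens bi-criteria bounds of Aggarwal et al. (2009) and Wei (2016).

**Fact 1** (Makarychev et al., 2020). *For $\Delta\ge2$, k-means++ seeding with $k'+\Delta$ centers has expected cost at most $5\big(1+\frac{k'}{e(\Delta-1)}\big)\mathrm{OPT}_{k'}(\mathcal X)$.*

**Other related work.** The optimal cost per point of a density with more than two moments is of order $k^{-2/d}$ (Pierce, 1970; Zador, 1982; Graf & Luschgy, 2000). Shah et al. (2026) use such scaling laws to accelerate seeding. Quantizers drawn independently from a fixed distribution are well understood (Graf & Luschgy, 2000; Yukich, 2008). For bounded data, it is classical that squared nearest neighbor distances attain the optimal rate when $d\ge2$ and may miss it when $d=1$ (Biau & Devroye, 2015). Our treatment of the first round is a weighted form of the volume argument behind that fact. The new question is how quickly adaptive rounds repair the defects that earlier rounds leave.

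## 3. Intuition and key results

This section states the results, which are proved in Section 4. For $x\ge1$, put $G_0(x)=x^{2/d}$ and

$$G_t(x)=\begin{cases}\sqrt{G_{t-1}(x)}=x^{2^{1-t}}&d=1,\\ \max(1,\ln G_{t-1}(x))&d=2,\\ 1&d\ge3.\end{cases}$$

Let $\widehat G_t=G_t\,(1+\ln G_t)^2$ if $d=1$, and $\widehat G_t=G_t$ otherwise.

A heuristic calculation explains these functions. Take uniform data on an interval and measure cost per point. After one round, the centers have density about $\ell x^2$ at distance $x$ from the first center. A gap there costs about $(\ell x^2)^{-3}$, and all gaps beyond $x$ together cost about $\ell^{-2}x^{-3}$.

Suppose that a later round starts at cost $R\ell^{-2}$. It tends to miss the gaps of cost below $R\ell^{-3}$, which are those beyond $x=R^{-1/6}$. So the round reduces $R$ only to $\sqrt R$. In the plane, each dyadic range of distances contributes equally, and $R$ becomes $\ln R$. In higher dimensions, the contributions are summable from the start.

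### 3.1. Solution quality of k-means‖ in fixed dimension

**Theorem 1.** *For every $d\ge1$ and $p>2$ there is a constant $A$ such that, for every data set $\mathcal X\subset\mathbb R^d$, every $\ell\ge1$ and every $t\ge1$, Algorithm 1 satisfies*

$$\mathbb E\,\phi_{\mathcal X}(C_t)\le A\,n\,\sigma_p(\mathcal X)^2\,\ell^{-2/d}\,\widehat G_t(\ell).$$

**Comparison to previous results.** For a density and fixed $t$, the best choice of $k$ in (1) gives a cost per point of order $\ell^{-2t/(dt+2)}$. This is polynomially larger than $\ell^{-2/d}$ in every dimension. Theorem 1 removes the polynomial loss for $d\ge2$. For $d=1$, it improves the exponent from $2-4/(t+2)$ to $2-2^{1-t}$.

### 3.2. Hard instances for batched $D^2$-sampling

The lower bound applies to a wider class of algorithms. Let $K\ge1$. A *$K$-approximate $D^2$ scheme with budget $\ell$* starts from an arbitrary finite set $C_0$. In round $i$ it chooses a factor $\ell_i\in(0,\ell]$ and probabilities $q_i(x)$ such that

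$$\frac{\min(1,v_i(x))}{K}\le q_i(x)\le K\,v_i(x),\qquad v_i(x)=\frac{\ell_i\,\mathrm d(x,C_{i-1})^2}{\phi_{\mathcal X}(C_{i-1})}.\tag{2}$$

It then adds each $x$ independently with probability $q_i(x)$. Its choices may depend on the entire data set and on all earlier rounds.

Let $\Omega$ be a half-open cube. We call $\mathcal X$ *$K$-regular on $\Omega$ at resolution $\ell$* if every dyadic subcube $Q$ of relative volume $u\ge1/\ell$ satisfies

$$nu/K\le|\mathcal X\cap Q|\le Knu.$$

Nothing is assumed about the data outside $\Omega$.

**Theorem 2.** *Let $d\in\{1,2\}$, $t\ge1$ and $T=2^{31}K^3t$. Let $\mathcal X$ be $K$-regular at resolution $\ell$ on a cube $\Omega$ of side $a$. Let $C_0$ consist of $m\le\ell$ centers, at least one of which lies in $\Omega$. If $G_t(\ell/m)\ge T^{18}$, then every $K$-approximate $D^2$ scheme with budget $\ell$ satisfies, with probability at least $9/10$,*

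$$\phi_{\mathcal X}(C_t)\ge T^{-14}\,n\,a^2\,\ell^{-2/d}\,G_t(\ell/m).$$

Thus no schedule improves the exponent in Theorem 1. Even a warm start with $\ell^{1-\varepsilon}$ optimally placed centers leaves a polynomial loss on the line after any fixed number of rounds.

A bi-Lipschitz map changes costs and sampling probabilities only by constant factors. By the slack in (2), the lower bound therefore also covers bi-Lipschitz images of such data, which lie on curves or surfaces in any ambient dimension.

### 3.3. A sampling rule that needs at most two rounds

> **Algorithm 2: reweighted overseeding with parameter $p>2$**
> 1. Draw $c\in\mathcal X$ uniformly and put $C_0=\{c\}$. Let $\sigma^p=\frac1n\sum_x\|x-c\|^p$, and return $C_0$ if $\sigma=0$. Let $\omega(x)=(1+\|x-c\|^p/\sigma^p)^{1/p}$.
> 2. Obtain $C_1$ by adding each $x$ independently with probability $\min(1,\ell\,\omega(x)^p/(2n))$. If $d\ge2$ or the cost is zero, return $C_1$.
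> 3. Let $w(x)=\mathrm d(x,C_1)\,\omega(x)^{p/2}$. Obtain $C_2$ by adding each $x$ independently with probability $\min\big(1,\ell\,w(x)/\sum_{x'}w(x')\big)$. Return $C_2$.

Step 2 mixes uniform sampling with $D^p$-sampling. For $p=2$, this mixture is the proposal distribution of Bachem et al. (2016). Step 3 uses the first power of the distance.

**Theorem 3.** *For every $d\ge1$ and $p>2$ there is a constant $A$ such that, for every data set $\mathcal X\subset\mathbb R^d$ and every $\ell\ge1$, the output $C$ of Algorithm 2 satisfies*

$$\mathbb E\,\phi_{\mathcal X}(C)\le A\,n\,\sigma_p(\mathcal X)^2\,\ell^{-2/d}.$$

### 3.4. The approximation ratio on samples from a density

Let $\mathcal X$ consist of $n$ independent samples from a distribution $P$. For a seeding $C$ with at most $k$ centers, define $\varrho=\mathbb E\,\phi_{\mathcal X}(C)/\mathbb E\,\mathrm{OPT}_k(\mathcal X)$.

**Theorem 4.** *Let $P$ be a distribution on $\mathbb R^d$ with a finite moment of order $p>2$ and a density that is continuous Lebesgue almost everywhere. There is a constant $A=A(P,p)$ such that the following hold whenever $\ell\ge k\ge A$, $n\ge A\ell\ln\ell$ and $t\ge1$.*

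*(a) For k-means‖ with reclustering, $\varrho\le A\big(1+(k/\ell)^{2/d}\,\widehat G_t(\ell)\big)$.*

*(b) If $d\le2$, then for k-means‖, $\varrho\ge(At)^{-18}(k/\ell)^{2/d}\,G_t(\ell)$. This remains true for adaptively chosen factors $\ell_i\le\ell$ and for any rule that selects the final centers from $C_t$.*

*(c) For Algorithm 2 with reclustering, $\varrho\le A$.*

Substituting the definition of $G_t$ gives the following table as $k\to\infty$. Here $\ln^{(t)}$ is the $t$-fold logarithm, and $\ln^*k$ is the least $t$ with $\ln^{(t)}k\le1$. "Constant ratio" means that $\varrho$ is at most a fixed, sufficiently large constant.

| Dimension | Ratio for fixed $t$ and $k\le\ell=O(k)$ | Rounds for a constant ratio with $k\le\ell=O(k)$ | Least $\ell\ge k$ for a constant ratio with fixed $t$ |
|---|---|---|---|
| $1$ | $k^{2^{1-t}+o(1)}$ | $(1+o(1))\log_2\ln k$ | $k^{1+1/(2^t-1)+o(1)}$ |
| $2$ | $\Theta(\ln^{(t)}k)$ | $(1+o(1))\ln^*k$ | $\Theta(k\ln^{(t)}k)$ |
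| $\ge3$ | $O(1)$ | $1$ | $k$ |

For the lower bounds on the number of rounds, suppose that $t$ is at most $1-\varepsilon$ times the stated value. Then $G_t(\ell)$ grows faster than any power of that value, so the factor $(At)^{-18}$ is immaterial.

These results concern seeding and say nothing about subsequent Lloyd iterations. The constants are large and have not been optimized.

## 4. Theoretical analysis

### 4.1. Proof of Theorem 1

The proof has three steps. Lemma 1 bounds the sampling weight that can remain in a ball without centers. Lemma 2 uses this to bound the cost of an annulus around the first center. Summing over the annuli then gives a recursion. In this subsection and in Section 4.3, $\lesssim$ hides constants that depend only on $d$ and $p$.

For $y\in\mathbb R^d$, let $N_C(y)=\{x\in\mathcal X:\|x-y\|<\mathrm d(x,C)/3\}$. If $V_d$ is the volume of the unit ball, then for any weights $w\ge0$,

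$$\sum_{x\in\mathcal X}w(x)\,\mathrm d(x,C)^d=\frac{3^d}{V_d}\int_{\mathbb R^d}\sum_{x\in N_C(y)}w(x)\,dy.\tag{3}$$

By the triangle inequality, every $x\in N_C(y)$ satisfies

$$\|x-y\|<\mathrm d(y,C),\qquad\text{and}\qquad\|y\|\le\tfrac43\|x\|\ \text{ if }0\in C.\tag{4}$$

**Lemma 1.** *Let $v\ge0$, and select each $x\in\mathcal X$ independently with probability at least $\min(1,v(x))$. Let $C$ be any nonempty finite random set that contains the selected points. Then $\mathbb E\sum_{x\in N_C(y)}v(x)\le1$ for every $y$.*

*Proof.* Order the points $x_1,x_2,\dots$ by their distance from $y$, and let $q_j$ be the probability of selecting $x_j$. If $x_j\in N_C(y)$, then by (4) none of $x_1,\dots,x_j$ was selected. Since $v(x_j)(1-q_j)\le q_j$, the expectation is at most $\sum_jq_j\prod_{i<j}(1-q_i)\le1$. □

Condition on the first center $c$, and let $\sigma^p=\frac1n\sum_x\|x-c\|^p$. Minkowski's inequality gives $\sigma\le\sigma_p(\mathcal X)+\|c-\mu(\mathcal X)\|$, so

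$$\mathbb E_c\,\sigma^2\le4\sigma_p(\mathcal X)^2.\tag{5}$$

The case $\sigma=0$ is trivial. We translate and rescale so that $c=0$ and $\sigma=1$, which gives $\phi_{\mathcal X}(C_0)\le n$. For $j\in\mathbb Z$, define

$$\mathcal X_j=\{x\in\mathcal X:2^{j-1}<\|x\|\le2^j\},\qquad a_j=\frac{4^j|\mathcal X_j|}{n},\qquad e_{i,j}=\frac{\mathbb E\,\phi_{\mathcal X_j}(C_i)}{n}.$$

Markov's inequality gives $|\mathcal X_j|/n\le\min(1,2^{-(j-1)p})$. Hence $a_j\lesssim2^{-\eta|j|}$ with $\eta=\min(2,p-2)$.

**Lemma 2.** *Let $i\ge1$, and let $\lambda>0$ satisfy $\lambda\ge\mathbb E\,\phi_{\mathcal X}(C_{i-1})/(n\ell)$. Then*

$$e_{i,j}\lesssim\begin{cases}\sqrt{\lambda/\ell}&d=1,\\ 1/\ell&d=2,\\ a_j^{1-2/d}\,\ell^{-2/d}&d\ge3,\end{cases}\tag{6}$$

*and in every dimension*

$$e_{i,j}\lesssim a_j^{d/(d+2)}\lambda^{2/(d+2)}.\tag{7}$$

*Proof.* Let $h(y)=|N_{C_i}(y)\cap\mathcal X_j|/n$. By (4), $h$ vanishes unless $\|y\|\le2^{j+1}$. The first round selects each point of $\mathcal X_j$ with probability at least $\min(1,\ell4^{j-1}/n)$. Lemma 1 therefore gives $\mathbb E\,h(y)\le4^{1-j}/\ell$, and (3) yields

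$$\frac1n\,\mathbb E\sum_{x\in\mathcal X_j}\mathrm d(x,C_i)^d\lesssim\frac{2^{j(d-2)}}{\ell}.$$

This proves (6) for $d=2$. Hölder's inequality gives the case $d\ge3$.

For $d=1$, let $\psi(y)=\frac1n\sum_{x\in N_{C_i}(y)}\mathrm d(x,C_{i-1})^2$. Lemma 1, applied to round $i$ conditionally on $C_{i-1}$, gives $\mathbb E\,\psi(y)\le\lambda$. Use (3) with $w(x)=\mathrm d(x,C_i)$ on $\mathcal X_j$ and $w=0$ elsewhere. Since $\mathrm d(x,C_i)\le\mathrm d(x,C_{i-1})$, two applications of Cauchy–Schwarz give

$$e_{i,j}\lesssim\int_{|y|\le2^{j+1}}\mathbb E\sqrt{h(y)\psi(y)}\,dy\lesssim2^j\sqrt{4^{-j}\lambda/\ell}=\sqrt{\lambda/\ell}.$$

For (7), we follow the one-round estimate of Bachem et al. (2017). If $a_j\le\lambda$, the claim follows from $e_{i,j}\le a_j$. Otherwise, divide $[-2^j,2^j]^d$ into $b^d$ equal cubes, where $b=\lceil(a_j/\lambda)^{1/(d+2)}\rceil$. This partitions $\mathcal X_j$. The parts that receive a center have total cost $\lesssim na_j/b^2$.

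Round $i$ misses a part $Y$ with conditional probability at most $\exp(-\ell\phi_Y(C_{i-1})/\phi_{\mathcal X}(C_{i-1}))$. Because $ze^{-z}\le1$, this event contributes at most $n\lambda$ to the expected cost of $Y$. Thus $e_{i,j}\lesssim a_j/b^2+b^d\lambda$, which gives (7). □

*Proof of Theorem 1.* For $d\ge3$, sum (6) over $j$ and use (5).

Let $d\le2$, and suppose that $\mathbb E\,\phi_{\mathcal X}(C_{i-1})\le n\ell^{-2/d}R$ with $R\ge1$. Lemma 2 with $\lambda=R\ell^{-(d+2)/d}$ gives

$$\ell^{2/d}e_{i,j}\lesssim\min\big(R^{1-d/2},\ 2^{-\eta|j|/3}R\big).$$

Use the first bound for $|j|\le(3/\eta)\log_2R$ and the second for all other $j$. For some constant $A_1$, this gives

$$\mathbb E\,\phi_{\mathcal X}(C_i)\le n\ell^{-2/d}\cdot A_1R^{1-d/2}(1+\ln R).\tag{8}$$

We show by induction that $\mathbb E\,\phi_{\mathcal X}(C_i)\le n\ell^{-2/d}A\widehat G_i$ for a large constant $A$, where $G_i=G_i(\ell)$. This holds for $i=0$. Taking $R=A\widehat G_{i-1}$, the last factor in (8) is at most

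$$2A_1\sqrt A\,(6+\ln A)\,\widehat G_i\quad(d=1),\qquad A_1(2+\ln A)\,\widehat G_i\quad(d=2).$$

Both are at most $A\widehat G_i$ when $A$ is large. Undoing the normalization and applying (5) completes the proof. □

### 4.2. Proof of Theorem 2

The heuristic of Section 3 relies on a particular first round, which a general scheme need not make. We replace it with a dichotomy. At a given scale, either many cubes stay empty, or some round samples many cubes at a high rate. The sampling rate vanishes at the existing centers, so such a round also samples many cubes at an intermediate rate. Some of these receive exactly one center, and that center then keeps their rate low.

Lemma 3 bounds the cost of a cube with at most one center. Lemma 4 finds the intermediate cubes, and Lemma 5 proves the dichotomy.

Rescale so that $\Omega=[0,1)^d$. A *$\rho$-cell* is a half-open dyadic subcube of side $\rho$. Relative to a set of centers, a cell is *empty* if it contains no center and *single* if it contains exactly one. Put $\kappa=8^{-(d+2)}/K$. The first lemma holds in every dimension.

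**Lemma 3.** *Let $\mathcal X$ be $K$-regular on $\Omega$ at resolution $\ell$, and let $\ell\rho^d\ge8^d$. In an empty or single $\rho$-cell, the data points at distance at least $\rho/8$ from the centers have total cost at least $\kappa n\rho^{d+2}$.*

*Proof.* Divide the cell into $8^d$ subcubes, indexed by $\{0,\dots,7\}^d$. Consider those with indices $(1,1,\dots,1)$ and $(6,1,\dots,1)$. Both are at distance at least $\rho/8$ from the complement of the cell, and they are at distance $\rho/2$ from each other. So at least one of them is at distance at least $\rho/8$ from every center. It contains at least $n(\rho/8)^d/K$ data points. □

For the rest of this subsection, assume the hypotheses of Theorem 2. Given $C$ and $r>0$, call a cell *far* if some point $z$ of the cell has $\mathrm d(z,C)\ge r$. Call it *intermediate* if all its points satisfy $r/4\le\mathrm d(z,C)<r$. These definitions refer to all points of the cell, not only to data points.

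**Lemma 4.** *Let $C$ meet $\Omega$, let $\ell\rho^d\ge64$, and let $r\ge16\rho$. If at least a fraction $f>0$ of the $\rho$-cells are far, then the fraction that are intermediate is at least*

$$2^{-12}\kappa f^2\Big(\frac{nr^2}{\phi_{\mathcal X}(C)}\Big)^{d/2}.$$

*Proof.* Let $w\in[\rho,1]$ be the smallest dyadic length for which at most a fraction $f/2$ of the $w$-cells are empty. It exists because $\Omega$ contains a center. Far $\rho$-cells are empty, so $w>\rho$. By minimality and Lemma 3,

$$\phi_{\mathcal X}(C)\ge\frac f2\,\kappa n\Big(\frac w2\Big)^2.\tag{9}$$

At least a fraction $f$ of the $w$-cells contain a far $\rho$-cell. Hence at least $fw^{-d}/2$ of them contain both a far $\rho$-cell and a center. Let $W$ be such a $w$-cell. Its diameter is at least $r$, and by convexity it contains a point $z$ with $\mathrm d(z,C)=r/2$.

Let $w'$ be the dyadic length in $(r/16,r/8]$, so that $\rho\le w'\le w$. The $w'$-cell containing $z$ lies in $W$ and has diameter less than $r/4$. All $\rho$-cells inside it are therefore intermediate. The total volume of the intermediate cells is thus at least $\frac f2w^{-d}(r/16)^d$. By (9), this is at least

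$$\frac f2\Big(\frac{\kappa f}{8}\Big)^{d/2}16^{-d}\Big(\frac{nr^2}{\phi_{\mathcal X}(C)}\Big)^{d/2},$$

and the claim follows from $d\le2$. □

Let $\beta_i=n\ell_i/\phi_{\mathcal X}(C_{i-1})$, so that $v_i(x)=\beta_i\,\mathrm d(x,C_{i-1})^2/n$. Set $\beta_i=\infty$ if the cost is zero. Call the scale $\rho$ *live in round $i$* if $\beta_j\rho^{d+2}\le T^{-2}$ for all $j\le i$. This is determined before round $i$ draws its sample. Define

$$H(\rho)=\rho^{-d}(\ell\rho^d)^{-d/2}.$$

**Lemma 5.** *Let $\rho$ be dyadic with $4m\le\rho^{-d}\le\ell/64$. With probability at least $1-T^7/H(\rho)$, every round $i\le t$ in which $\rho$ is live satisfies at least one of the following:*

*(i) $\phi_{\mathcal X}(C_i)\ge\kappa n\rho^2/4$;*

*(ii) at least $T^{-5}H(\rho)$ of the $\rho$-cells are single relative to $C_i$.*

*Proof.* Write $M=\rho^{-d}$ and $H=H(\rho)\le M$. In a live round $i$, define $r_i$ by $\beta_i\rho^dr_i^2=1/T$. Then $r_i\ge\sqrt T\rho\ge16\rho$. Classify the cells using $C_{i-1}$ and $r_i$. A cell that contains a center is not far. All estimates for a round are conditional on the past, given which different cells are sampled independently.

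*Cells that are not far.* By (2) and regularity, such a cell $Q$ satisfies

$$\sum_{x\in\mathcal X\cap Q}q_i(x)\le K^2\beta_i\rho^dr_i^2=\frac{K^2}{T}\le\frac1{8t}.\tag{10}$$

Consider a family of at most $N$ such cells, fixed before the round. The number of them that receive a sample has mean and variance at most $N/(8t)$. By Chebyshev's inequality,

$$\mathbb P\big[\text{more than }N/(4t)\text{ of them receive a sample}\big]\le 8t/N.\tag{11}$$

*Intermediate cells.* Regularity implies that every $\rho$-cell contains a data point, so $n\rho^d\ge1/K$. In an intermediate cell $Q$, we therefore have $v_i(x)\le1/(Tn\rho^d)\le1$. By (2),

$$S:=\sum_{x\in\mathcal X\cap Q}q_i(x)\ge\frac1{16K^2T}.$$

By (10), $S\le1/2$. So exactly one point of $Q$ is sampled with probability at least $S(1-S)\ge1/(32K^2T)$. The cell was empty, and in this event it becomes single.

*The first heavy round.* Call a live round *heavy* if at least $M/T$ cells are far. We have

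$$\frac{nr_i^2}{\phi_{\mathcal X}(C_{i-1})}=\frac1{T\ell_i\rho^d}\ge\frac1{T\ell\rho^d}.$$

By Lemma 4 with $f=1/T$, a heavy round has at least $2^{-12}\kappa T^{-3}H$ intermediate cells. The expected number of them that become single is at least

$$2^{-17}\kappa K^{-2}T^{-4}H\ge4T^{-5}H.$$

By Chebyshev's inequality, the first heavy round, if there is one, creates $N\ge2T^{-5}H$ single cells, except with probability $T^5/H$.

*Conclusion.* In each live round, apply (11) to all cells that are not far, with the size bound $M$. In each live round after the first heavy one, also apply it to the $N$ cells just found. The total failure probability is at most

$$\frac{8t^2}{M}+\frac{T^5}{H}+\frac{4t^2T^5}{H}\le\frac{T^7}{H}.$$

Suppose that no failure occurs and that $\rho$ is live in round $i$. If none of the first $i$ rounds is heavy, the number of nonempty cells is at most

$$m+t\Big(\frac MT+\frac M{4t}\Big)\le\frac{3M}4,$$

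and Lemma 3 gives (i). Otherwise, at least $3N/4$ cells are still single, which gives (ii). □

*Proof of Theorem 2.* Write $G_i=G_i(\ell/m)$ and $R_i=\ell^{2/d}\phi_{\mathcal X}(C_i)/n$. Both sequences are nonincreasing. Parametrize the dyadic scales by $y=\ell\rho^d$, so that $H(\rho)=\ell y^{-(d+2)/2}$.

Call a scale *admissible* if $y\ge64$ and $y^{(d+2)/d}\le G_0/T^{16}$. An admissible scale has $\rho^{-d}\ge H(\rho)\ge mT^8$, so Lemma 5 applies to it. The values of $H$ at consecutive scales differ by a factor of at least two. Hence the conclusion of Lemma 5 holds at all admissible scales with probability at least $1-2/T\ge9/10$. On this event, we prove by induction that

$$R_i\ge G_i/T^{14}\qquad(0\le i\le t).\tag{12}$$

For $i=0$, choose a dyadic $\rho$ with $2m\le\rho^{-d}\le8m$. Since $G_0\ge T^{18}$, we have $\ell\rho^d\ge64$. At least half of the cells are empty, so Lemma 3 gives $R_0\ge\kappa G_0/128\ge G_0/T^{14}$.

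For the inductive step, put $L=G_{i-1}/T^{14}$. Then $R_{i-1}\ge L\ge T^4$. For all $j\le i$,

$$\beta_j\rho^{d+2}\le y^{(d+2)/d}/R_{j-1}\le y^{(d+2)/d}/L.$$

Consequently, every scale with $64\le y\le Y:=(L/T^2)^{d/(d+2)}$ is admissible and is live in round $i$.

*The line.* Choose a scale with $y\in(Y/2,Y]$. It has $y\ge64$, since $Y\ge T^{2/3}$. Alternative (i) gives $R_i\ge\kappa y^2/4$. Alternative (ii), together with Lemma 3, gives $R_i\ge\kappa T^{-5}y^{3/2}$. In both cases,

$$R_i\ge\kappa T^{-5}(Y/2)^{3/2}\ge T^{-7}\sqrt L=G_i/T^{14}.$$

*The plane.* Here $\sqrt Y\ge L^{1/8}\ge256$. Consider the scales with $y\in[\sqrt Y,Y]$. If (i) holds at one of them, then

$$R_i\ge\kappa L^{1/8}/4\ge\kappa\ln L/32.$$

Otherwise, (ii) holds at all of them. Every point of a single $\rho$-cell is at distance less than $2\rho$ from a center. By Lemma 3, the points with $\mathrm d(x,C_i)\in[\rho/8,2\rho)$ therefore contribute at least

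$$\ell\cdot\kappa\rho^4\cdot T^{-5}H(\rho)=\kappa T^{-5}$$

to $R_i$. If we keep every fourth dyadic scale, these distance ranges are disjoint, and at least $\lfloor\log_{256}\sqrt Y\rfloor\ge\ln L/100$ scales remain.

In both cases, $R_i\ge T^{-7}\ln L$. Since $G_{i-1}\ge T^{18}$, we have $\ln L\ge\frac29\ln G_{i-1}=\frac29G_i$. This proves (12). Taking $i=t$ and restoring the side length $a$ gives the theorem. □

### 4.3. Proof of Theorem 3

Condition on $c$, and normalize so that $c=0$ and $\sigma=1$. Then $\sum_x\omega(x)^2\le\sum_x\omega(x)^p=2n$. By (4), $x\in N_C(y)$ implies $\omega(y)\le\frac43\omega(x)$.

Suppose that a round samples each $x$ with probability $\min(1,\ell w(x)/W)$, where $W=\sum_xw(x)$, and ends with the centers $C$. For $\varepsilon>0$, identity (3) and Lemma 1 give

$$\mathbb E\sum_x\frac{w(x)\,\mathrm d(x,C)^d}{\omega(x)^{d+\varepsilon}}\lesssim\int\omega(y)^{-d-\varepsilon}\;\mathbb E\sum_{x\in N_C(y)}w(x)\,dy\lesssim\frac W\ell.\tag{13}$$

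The constants here also depend on $\varepsilon$, which will be a function of $p$.

For $d\ge2$, take $w=\omega^p$ and $\varepsilon=p-2$. Then $\mathbb E\sum_x\omega(x)^{2-d}\,\mathrm d(x,C_1)^d\lesssim n/\ell$. Hölder's inequality gives

$$\mathbb E\,\phi_{\mathcal X}(C_1)\le\Big(\mathbb E\sum_x\omega(x)^{2-d}\,\mathrm d(x,C_1)^d\Big)^{2/d}\Big(\sum_x\omega(x)^2\Big)^{1-2/d}\lesssim n\ell^{-2/d}.$$

For $d=1$, take $\varepsilon=p/2-1$. Applied to the first round, (13) shows that the total weight $W=\sum_x\mathrm d(x,C_1)\,\omega(x)^{p/2}$ of the second round has $\mathbb E\,W\lesssim n/\ell$. Applied to the second round, conditionally on $C_1$, it gives

$$\mathbb E\,\phi_{\mathcal X}(C_2)\le\mathbb E\sum_x\mathrm d(x,C_1)\,\mathrm d(x,C_2)\lesssim\frac{\mathbb E\,W}{\ell}\lesssim\frac n{\ell^2}.$$

In both cases, (5) completes the proof. □

### 4.4. Proof of Theorem 4

Constants may now depend on $P$.

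**Regularity.** $P$-almost every point is a continuity point at which the density is positive. Such a point lies in a dyadic cube of $\mathbb R^d$ on which the density is bounded between two positive constants. There are countably many dyadic cubes, so finitely many such cubes $\Omega_1,\dots,\Omega_J$ cover probability at least $9/10$.

Put $\ell'=2\cdot16^d\ell$. The chosen cubes have $O(\ell)$ dyadic subcubes of relative volume at least $1/\ell'$. Each has probability comparable to its relative volume. Since $n\ge A\ell\ln\ell$, a Chernoff bound and a union bound show that, with probability at least $9/10$, the sample is $K$-regular at resolution $\ell'$ on every $\Omega_j$. Here $K$ depends only on $P$.

**The optimal cost.** Choose a dyadic $\rho$ with $2k\le\rho^{-d}\le2^{d+1}k$, and rescale $\Omega_1$ to the unit cube. Any $k$ centers leave at least half of its $\rho$-cells empty. Lemma 3 at resolution $\ell'$ gives $\mathbb E\,\mathrm{OPT}_k(\mathcal X)=\Omega(nk^{-2/d})$.

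The reverse inequality is Pierce's lemma, which also follows from Theorem 3. For $k\ge16$, Algorithm 2 with factor $k/16$ returns at most $3k/16$ centers in expectation. By Markov's inequality, some outcome has at most $k$ centers and at most twice the expected cost. Moreover, $\mathbb E\,\sigma_p(\mathcal X)^2=O(1)$ by the moment assumption and Jensen's inequality. Therefore

$$\mathbb E\,\mathrm{OPT}_k(\mathcal X)=\Theta(nk^{-2/d}).\tag{14}$$

**Parts (a) and (c).** Let $B$ be the oversampled set, and let $\mathcal X'$ be the multiset obtained by moving each data point to its nearest point of $B$. Put $k'=\lfloor k/2\rfloor$. As in Bachem et al. (2017), the triangle inequality gives

$$\phi_{\mathcal X}(C)\le2\phi_{\mathcal X}(B)+2\phi_{\mathcal X'}(C),\qquad\mathrm{OPT}_{k'}(\mathcal X')\le2\phi_{\mathcal X}(B)+2\,\mathrm{OPT}_{k'}(\mathcal X).$$

By Fact 1 with $\Delta=k-k'$, reclustering has conditional expected cost at most $9\,\mathrm{OPT}_{k'}(\mathcal X')$ on $\mathcal X'$. Hence

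$$\mathbb E\,\phi_{\mathcal X}(C)\le38\,\mathbb E\,\phi_{\mathcal X}(B)+36\,\mathbb E\,\mathrm{OPT}_{k'}(\mathcal X).$$

Together with (14), Theorem 1 gives (a) and Theorem 3 gives (c).

**Part (b).** Let $T=2^{31}K^3t$. If $G_t(\ell)<T^{18}$, the claim follows from $\varrho\ge1$ once $A\ge2^{31}K^3$.

Otherwise, note that the first center has distribution $P$. With probability at least $4/5$, it lies in some $\Omega_j$ and the regularity event holds. Conditionally on such a sample and first center, Theorem 2 applies with $m=1$. Thus

$$\mathbb E\,\phi_{\mathcal X}(C_t)=\Omega\big(T^{-14}\,n\,\ell^{-2/d}\,G_t(\ell)\big).$$

No subset of $C_t$ has a smaller cost, and dividing by (14) proves (b). □
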